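# Linear and Geometric Mixtures – Decoding with Few Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compressor that mixes $m$ models evaluates all of them for every symbol, once in the encoder and once in the decoder. We show that the decoder can avoid almost all of this work if models can be evaluated on demand and the encoder sees the whole input. For linear mixtures, one evaluation per symbol suffices. For geometric mixtures with weights of 1-norm at most $\rho$ and model probabilities at least $2^{-B}$, an average of $O(\min\{m,\rho^2B^2\})$ evaluations per symbol suffices on any alphabet. This order is optimal for binary alphabets and large $m$ and $B$. With the other parameters fixed, the code length on every input of length $n$ exceeds that of the best piecewise constant weights by $O(\log n)$ bits per segment. For given weights, a randomized polynomial-time encoder needs $O(n^{1/2+\eta})$ further bits in expectation, for any fixed $\eta>0$. In contrast, every lossless code with redundancy $o(n)$ needs $\Omega(m)$ evaluations per symbol in its encoder.

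## 1 Introduction

**Background.** Statistical compressors such as PAQ owe much of their strength to mixing. In each step many models predict the next symbol, a mixture merges the predictions, and an arithmetic coder uses the result. To undo this, the decoder recomputes the same mixture. Every additional model therefore slows down decoding as much as encoding. This is a serious drawback, since data is often compressed once and decompressed many times. We ask how many models a decoder must consult to obtain the code length of the full mixture.

**Previous Work.** Mattern [16] analyzed linear mixtures and geometric mixtures, which generalize PAQ7 mixing, with weights learned by Online Gradient Descent. He proved redundancy $O(s\sqrt n)$ against weights that are constant on $s$ segments. He also asked whether the two mixtures have distinct properties that lead to stronger bounds. Bayesian methods achieve logarithmic redundancy against switching models [23], linear mixtures [13] and logistic predictors [6]. All these methods evaluate every model on both sides. Prediction with limited advice [20] evaluates few models, but its regret against the best single model grows polynomially in $n$.

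A linear mixture is a latent variable model whose latent variable is the model index. Bits-back coding [11, 22] attains its code length, but the decoder needs the posterior of the index and hence all models. Relative entropy coding [10, 5] needs no posterior in the decoder. Applied to the model indices, it gives a one-model decoder for linear mixtures with shared randomness and an exponential-time encoder. Coding theorems for samplable distributions [15] rest on the same principle, which is our starting point.

Our tools adapt two further lines of work. The first is polar coding [1], used for lossy compression in [14] and for channel simulation in [21, 19]. The exponent $1/2$ of large random kernels is due to [4, 9, 24]. The second is exact sampling by Bernoulli factories [17, 12, 8], applied to exponential weights in [3]. We prove the versions that we need in full.

**Our Contribution.** We determine, up to constant factors, the number of evaluations that encoders and decoders need for linear and geometric mixtures (see Table 1 for the bounds and their ranges). To our knowledge this question has not been studied before.

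In Section 3 we introduce *samplable* mixtures and turn samplers into decoders without shared randomness. We also prove a converse for finite sets of model predictions: a fixed budget of evaluations per step allows redundancy $O(\log n)$ if it allows exact sampling, and otherwise forces redundancy $\Omega(n)$.

In Section 4 we apply these results to both mixtures and prove lower bounds. The encoder needs a constant fraction of the models, whereas the decoder needs a number that does not grow with $m$. That number separates the two mixtures. It is 1 for linear mixtures and of order $\min\{m,\rho^2B^2\}$ for geometric mixtures. Section 5 concludes.

## 2 Preliminaries

**Notation.** We follow [16]. The alphabet is $\mathcal X=\{1,\dots,N\}$, the input is $x^n=x_1\dots x_n$, and $n,m,N\ge2$. A probability matrix $\boldsymbol P$ has as rows $m$ strictly positive distributions $p_1,\dots,p_m$ on $\mathcal X$. We write $\log$ for the binary logarithm, $h$ for the binary entropy, and $\sigma(t)=1/(1+e^{-t})$. A coin has *odds* $t$ if it shows heads with probability $t/(1+t)$.

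**The Setting.** In step $k$ the predictions of the models, which may depend on $x^{k-1}$, form a probability matrix $\boldsymbol P_k$. An *evaluation* returns one row of $\boldsymbol P_k$. Only evaluations are charged. This fits models that can be run on demand, such as pretrained predictors. Any upkeep of adaptive models is a separate cost.

**Definition 2.1.** A *code* consists of an encoder and a decoder. The encoder sees $x^n$, may evaluate models and flip private coins, and outputs a bit string $\omega$. The decoder is deterministic. Given $\omega$, it must output $x_1,\dots,x_n$ in this order. After $x_{k-1}$ and before $x_k$ it may evaluate rows of $\boldsymbol P_k$.

Both sides know $n,m,N$ and the parameters $B,\rho$ below. The decoder knows where $\omega$ ends; a prefix-free version costs $O(\log|\omega|)$ more bits. Running times count arithmetic operations on reals (including $\exp$ and $\ln$) and flips of biased coins.

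**Definition 2.2.** The linear and the geometric mixture are
$$\mathrm{lin}(x;\boldsymbol w,\boldsymbol P)=\sum_iw_ip_i(x),\qquad \mathrm{geo}(x;\boldsymbol w,\boldsymbol P)=\frac{\prod_ip_i(x)^{w_i}}{\sum_y\prod_ip_i(y)^{w_i}}.$$
For lin, $\boldsymbol w$ lies in the unit simplex, $\boldsymbol P$ is arbitrary, and we set $\beta:=1$. For geo we require $|\boldsymbol w|_1\le\rho$ and $p_i(x)\ge2^{-B}$, where $\rho,B\ge1$, and we set $\beta:=\rho B$. Negative weights are allowed for geo. In both cases $\Lambda:=\log(nmN\beta)$.

In general, a mixture $\mathrm{mix}$ is any map from $(\boldsymbol w,\boldsymbol P)$ to a strictly positive distribution on $\mathcal X$. For a fixed input and a weight sequence $\boldsymbol w^n$ let
$$\ell(\boldsymbol w^n):=-\sum_{k=1}^n\log\mathrm{mix}(x_k;\boldsymbol w_k,\boldsymbol P_k).$$
The *redundancy* of $\omega$ is $|\omega|-\ell(\boldsymbol w^n)$. A *segment* is a maximal interval on which $\boldsymbol w^n$ is constant. By $\ell_s^*$ we denote the minimum of $\ell(\boldsymbol w^n)$ over sequences with at most $s$ segments.

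## 3 Samplable Mixtures and Code Length Bounds

**Samplable Mixtures.** Producing a random letter from a mixture can be much cheaper than computing its probabilities. A *draw* is a random choice from an explicitly computed distribution on at most $m+N$ elements.

**Definition 3.1.** A *sampler* receives $\boldsymbol w$, evaluates rows of $\boldsymbol P$, makes draws, and outputs each letter $x$ with probability exactly $\mathrm{mix}(x;\boldsymbol w,\boldsymbol P)$. The *cost* of a run is its number of evaluations and draws. For $c\ge1$ a mixture is *$c$-samplable* if some sampler satisfies $\mathbb E[\text{cost}\mid\text{output}=x]\le c$ for all admissible $\boldsymbol w,\boldsymbol P$ and all $x$.

We implement each draw by applying the inverse distribution function to a uniform number from $[0,1)$. A run is then determined by a *tape* of such numbers. Our decoders run the sampler at most once per step. Many tapes produce the right letter, and the encoder uses this freedom to find tapes with a short joint description. Throughout this section the decoder knows $\boldsymbol w^n$.

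**Bounds on the Code Length.** The first bound combines the principle of [10, 15] with a union bound in the style of Newman [18].

**Proposition 3.2.** *Let mix be $c$-samplable and let $\mathcal I$ be a finite set of instances $(x^n,\boldsymbol P^n,\boldsymbol w^n)$. There is a deterministic code such that, on every instance in $\mathcal I$,*
$$|\omega|\le\ell(\boldsymbol w^n)+\log\log(2|\mathcal I|)+O(1),$$
*and the decoder runs the sampler once per step at total cost at most $2cn$.*

*Proof.* A *candidate* consists of $n$ tapes. It is *good* for an instance if tape $k$ produces $x_k$ for every $k$ and the total cost is at most $2cn$. Let $q=2^{-\ell(\boldsymbol w^n)}$. A random candidate produces $x^n$ with probability $q$. By Markov's inequality, conditioned on this event, it is good with probability at least $q/2$.

Take an infinite list of independent candidates. None of the first $\lceil2\ln(2|\mathcal I|)/q\rceil$ is good with probability at most $1/(2|\mathcal I|)$. So some fixed list has a good candidate in this range for every instance. The encoder sends its index. ∎

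For a fixed budget per step, sampling is also necessary. A *$\kappa$-tree* is a deterministic procedure that evaluates at most $\kappa$ rows and outputs a letter.

**Theorem 3.3.** *Fix a mixture, a weight vector $\boldsymbol w$, an integer $\kappa$ and a finite set $\mathcal F$ of probability matrices. Consider codes for all inputs with $\boldsymbol P_k\in\mathcal F$ whose decoder makes at most $\kappa$ evaluations in every step.*

1. *If $\mathrm{mix}(\boldsymbol w,\cdot)$ agrees on $\mathcal F$ with a convex combination of $\kappa$-trees, then some such code has redundancy $O(\log n)$ on all inputs.*
2. *Otherwise there is a $\delta>0$, independent of $n$, such that every such code has redundancy at least $\delta n-O(\log n)$ on some input.*

*Proof.* Item 1 follows from Proposition 3.2, since $\log|\mathcal I|=O(n)$.

For Item 2, note that the convex combinations $q(x\mid\boldsymbol P)$ of $\kappa$-trees on $\mathcal F$ form a polytope. Each of its points differs from the mixture, so
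$$\min_{x,\ \boldsymbol P\in\mathcal F}\ \frac{q(x\mid\boldsymbol P)}{\mathrm{mix}(x;\boldsymbol w,\boldsymbol P)}<1 .$$
By compactness this minimum is at most $2^{-\delta}$ for some $\delta>0$ and all $q$.

Extend the decoder so that it obeys the budget and outputs a letter in every step on all strings. Feed it a random string $\omega$, chosen with probability $2^{-|\omega|}/((|\omega|+1)(|\omega|+2))$. We build the input step by step. Given $\boldsymbol P^{k-1}$, and conditioned on the output $x^{k-1}$, step $k$ of the decoder is a random $\kappa$-tree whose law does not depend on $\boldsymbol P_k$. Choose $(x_k,\boldsymbol P_k)$ to attain the minimum for this law.

In the end the strings that decode to $x^n$ have total probability at most $2^{-\ell(\boldsymbol w^n)-\delta n}$. So each of them satisfies $|\omega|+2\log(|\omega|+2)\ge\ell(\boldsymbol w^n)+\delta n$. Since $\ell(\boldsymbol w^n)=O(n)$, the claim follows. ∎

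The convex combinations of 1-trees are the maps $\sum_iv_if_i(p_i)$, where $\boldsymbol v$ lies in the simplex and each $f_i$ maps distributions to distributions. In the setting of the theorem, one evaluation per step therefore characterizes linear mixtures of separately post-processed models.

**An Efficient Encoder.** The search in Proposition 3.2 takes exponential time. We replace it by polarization. The decoder does not know the biases in the next lemma. Because we need only the marginal distributions, no shared randomness is required.

**Lemma 3.4.** *Fix $\eta>0$. Given any $\theta\in[0,1]^n$, a randomized encoder can write a self-delimiting string of expected length at most*
$$I(\theta)+O(n^{1/2+\eta}),\qquad I(\theta):=\sum_k(1-h(\theta_k)),$$
*from which a deterministic decoder computes bits $U_1,\dots,U_n$ with $\Pr[U_k=1]=\theta_k$ for every $k$. Both take time $O(n\log n)$. The constants depend only on $\eta$.*

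Assume $\eta\le1/2$, let $\alpha=\eta/5$, and let $b$ be a large constant depending on $\alpha$. By padding with biases $1/2$ we may assume that $n$ is a power of $b$. For $\theta\in[0,1]^\nu$ put
$$z(\theta)=\frac1\nu\sum_k2\sqrt{\theta_k(1-\theta_k)},\qquad d(\theta)=\frac1\nu\sum_k|2\theta_k-1|,\qquad\Phi(\theta)=\min\{z(\theta),d(\theta)\}^\alpha .$$

> **Algorithm 1:** send($\theta$), for $\theta\in[0,1]^\nu$. Write two bits naming the first case that applies.
>
> 1. If $\nu=1$ or $z(\theta)\le n^{-2}$, draw the $U_k$ with biases $\theta_k$ and write them.
> 2. If $d(\theta)\le n^{-2}$, let $\Delta=\max_k|2\theta_k-1|$. Write a flag that is 1 with probability $\Delta$. If it is 1, draw the $U_k$ with biases $\frac12+(\theta_k-\frac12)/\Delta$ and write them. If it is 0, write one fair bit and set all $U_k$ equal to it.
> 3. Otherwise *split*. Arrange the positions in $b$ rows of length $\nu/b$ and rotate each row by an independent uniform shift. Choose a uniform invertible matrix $G\in\mathbb F_2^{b\times b}$. Write the shifts and $G$. For each column consider the law of $V=GU$, where $U$ has independent bits with the biases of that column. For $j=1,\dots,b$, let $\theta^{(j)}$ list the probabilities $\Pr[V_j=1\mid V_1,\dots,V_{j-1}]$ of all columns, and fix their bits $V_j$ by calling send($\theta^{(j)}$). Finally set $U=G^{-1}V$ in each column.

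The following estimate is proved in Appendix A.

**Lemma 3.5.** *If $b$ is large enough, every split satisfies $\mathbb E\sum_j\Phi(\theta^{(j)})\le b^{1/2+2\alpha}\,\Phi(\theta)$.*

*Proof of Lemma 3.4.* The decoder follows the recursion by reading the string. Each level takes time $O(n)$ on both sides.

Cases 1 and 2 have the right marginals. In a split, by induction, each $V_j$ has the prescribed bias conditioned on everything before its call. So each column has the intended joint law, and the marginals of $U$ are right. The chain rule for entropy, applied to each column, gives $\mathbb E\sum_jI(\theta^{(j)})=I(\theta)$.

Case 1 writes at most $I(\theta)+O(1)$ bits, because $h(t)\le2\sqrt{t(1-t)}$. Case 2 writes $O(1)$ bits in expectation, because $\Delta\nu\le\nu^2d(\theta)\le1$. A split itself writes $O(\log n)$ bits. So the expected length exceeds $I(\theta)$ by $O(\log n)$ bits per split, plus $O(1)$.

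Every split has $\Phi>n^{-2\alpha}$. By Lemma 3.5 the expected sum of $\Phi$ over the calls at depth $i$ is at most $b^{i(1/2+2\alpha)}$. Hence the expected number of splits is $O(n^{1/2+4\alpha})$. ∎

**Theorem 3.6.** *Let mix be $c$-samplable, fix $\eta>0$ and let $\lambda=\log(nmNc)$. There is a code such that, on every input,*
$$\mathbb E|\omega|\le\ell(\boldsymbol w^n)+O\big(\lambda(c\sqrt n+n^{1/2+\eta})\big).$$
*The decoder runs the sampler at most once per step, at expected total cost at most $4cn$, and needs $O(n\lambda^2+c\sqrt n\lambda)$ further operations. Suppose that computing the mixture, and each step of the sampler, takes polynomial time. Then the encoder takes expected time polynomial in $n,m,N,c$.*

*Proof.* We first build a table of polynomially many tapes. Let $q_k=\mathrm{mix}(x_k;\boldsymbol w_k,\boldsymbol P_k)$ and $T=\lceil2c\sqrt n\rceil$. Modify the sampler as follows. With probability $1/n$ an initial draw outputs a uniform letter. Otherwise the original sampler runs and is aborted before its cost exceeds $T$. Below, cost refers to the original sampler.

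Let $\varphi=(1-\frac1n)(1-\frac1{2\sqrt n})\ge\frac14$. By Markov's inequality and Definition 3.1, in step $k$ we have
$$\Pr[\text{output}=x_k]\ge\varphi q_k+\frac1{nN},\qquad\mathbb E\big[\text{cost}\cdot\mathbf 1\{\text{output}=x_k\}\big]\le cq_k.\tag{1}$$

Let $\delta=1/(n^2NT)$. Let $M$ be the least power of two above $4n/\delta^2+2(T+1)(m+N)/\delta$, and let $Q\in[M,2M]$ be prime. Then $\log Q=O(\lambda)$. Choose $a_t,b_t\in\mathbb F_Q$ independently and uniformly for $0\le t\le T$. For $0\le j<M$, tape $j$ has the entries $((a_t+jb_t)\bmod Q)/Q$.

These tapes are pairwise independent. Using one of them instead of a continuous tape changes the law of a run by at most $(T+1)(m+N)/Q\le\delta/2$ in total variation. For each $k$ consider the two $[0,1]$-valued functions $\mathbf 1\{\text{output}=x_k\}$ and $\mathbf 1\{\text{output}=x_k\}\cdot\text{cost}/T$. By Chebyshev's inequality, with probability at least $1-2n/(M\delta^2)\ge1/2$, all $2n$ table averages are within $\delta$ of their expectations under continuous tapes.

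Let $A_k$ be the set of indices $j$ that produce $x_k$. In the above event, (1) yields for all $k$
$$\frac{|A_k|}M\ge\varphi q_k+\frac1{2nN},\qquad\text{mean cost on }A_k\le\frac{cq_k+1/(n^2N)}{q_k/4+1/(2nN)}\le4c.\tag{2}$$
The encoder tries tables until (2) holds. It then sends $Q$ and all $a_t,b_t$ in $O(T\lambda)$ bits.

It remains to send an index $j_k\in A_k$ for each $k$. We apply Lemma 3.4 once for each of the $\log M$ bit positions. The bias $\theta_k$ is the probability that the next bit of a uniform element of $A_k$ is 1, given the bits of $j_k$ fixed so far. Thus each $j_k$ is uniform on $A_k$, which proves correctness and the cost bound. By the chain rule and (2), the terms $I(\theta)$ have expected sum
$$\sum_k\log\frac M{|A_k|}\le\ell(\boldsymbol w^n)+n\log\frac1\varphi=\ell(\boldsymbol w^n)+O(\sqrt n).\qquad∎$$

## 4 Bounds for Geometric and Linear Mixtures

**Geometric and Linear Mixtures are Samplable.**

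**Lemma 4.1.** *The linear mixture has a sampler with one evaluation and two draws.*

*Proof.* Draw $i$ from $\boldsymbol w$, evaluate $p_i$, and draw $x$ from $p_i$. ∎

**Lemma 4.2.** *The geometric mixture is $O(\beta^2)$-samplable, with a constant independent of $m$ and $N$.*

We need two Bernoulli factories, which are proved in Appendix B. In both, the expected number of auxiliary draws obeys the same bound as the number of inputs.

**Lemma 4.3.** *Let $\xi$ be a random variable with $|\xi|\le\gamma$ for a known $\gamma\ge1$. A coin with heads probability $\sigma(\mathbb E\xi)$ can be generated from an expected $O(\gamma^2)$ independent copies of $\xi$.*

**Lemma 4.4.** *Given a coin with unknown odds $0<t\le1/2$, an event of probability $t$ can be generated from an expected $O(1)$ flips.*

*Proof of Lemma 4.2.* The case $\boldsymbol w=0$ is trivial. Otherwise draw $i$ with probability $|w_i|/|\boldsymbol w|_1$ and let $Y(x)=\mathrm{sign}(w_i)\,|\boldsymbol w|_1\ln p_i(x)$. Then $|Y(x)|\le\beta$. With $\mu=\mathbb EY$ and $Z=\sum_xe^{\mu(x)}$, the target distribution is $q(x)=e^{\mu(x)}/Z$.

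*Pilots.* A pilot is the mean $\bar Y$ of $\lceil5\beta^2\rceil$ fresh copies of $Y$. It defines $\bar Z=\sum_xe^{\bar Y(x)}$ and $\bar q(x)=e^{\bar Y(x)}/\bar Z$. Hoeffding's lemma gives $\mathbb Ee^{t(\bar Y(x)-\mu(x))}\le e^{t^2/10}$. Since $\bar Z/Z=\sum_xq(x)e^{\bar Y(x)-\mu(x)}$, Jensen's inequality gives
$$\mathbb E(\bar Z/Z)^t\le e^{t^2/10}\quad\text{for }t\in\{\pm1,\pm2\}.\tag{3}$$
Let $D(x)=\ln(\bar q(x)/q(x))$. By Cauchy–Schwarz,
$$\mathbb Ee^{\pm D(x)}\le e^{2/5}<3/2.\tag{4}$$

*Tests.* The sampler starts with one pilot and stores $C=\bar Z$. We condition on $C$ and write $\tau=\ln(C/Z)$. A *test* of a letter $x$ with a pilot $\bar q$ is a coin with heads probability
$$\frac{C\bar q(x)}{C\bar q(x)+e^{\mu(x)}}=\sigma(\tau+D(x)).$$
Lemma 4.3 implements it at expected cost $O(\beta^2)$, using $\xi=\ln(C\bar q(x))-Y(x)$, for which $|\xi|\le4\beta$.

Let $a(x)$ be the heads probability of a test of $x$ with a fresh pilot. The function $\ln\sigma$ is 1-Lipschitz. Also $\mathbb Ee^{|D(x)|}\le3$ by (4), and hence $\mathbb Ee^{-|D(x)|}\ge1/3$. Therefore
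$$\sigma(\tau)/3\le a(x)\le3\sigma(\tau)\quad\text{for all }x.\tag{5}$$

*Rounds.* The sampler repeats the following round until it produces an output.

1. Take a fresh pilot $\bar q$ and draw $x$ from $\bar q$.
2. Test $x$ with this pilot. On heads the round fails.
3. Output $x$ with probability $t=a(1)/(18a(x))$. Otherwise the round fails.

By (5) we have $t\le1/2$, so by Lemma 4.4 a coin with odds $t$ suffices for step 3. To flip it, run tests with fresh pilots, choosing each time the letter $1$ with probability $1/19$ and $x$ otherwise. Stop at the first heads and report which of the two branches produced it. This takes at most $3/\sigma(\tau)$ tests in expectation. So, given its pilot and proposal, a round has expected cost at most some $K=O(\beta^2/\sigma(\tau))$.

A round proposes $x$ and passes step 2 with probability
$$\mathbb E\frac{\bar q(x)e^{\mu(x)}}{C\bar q(x)+e^{\mu(x)}}=e^{-\tau}q(x)a(x).$$
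It thus outputs $x$ with probability $\pi q(x)$, where $\pi=e^{-\tau}a(1)/18\ge\sigma(-\tau)/54$. Hence the final output has law $q$ for every value of $C$.

*Cost.* The expected number of rounds is $1/\pi$. A round can output $x$ only if it proposes $x$, which by (4) has probability at most $\frac32q(x)$. A failed round is followed by the output $x$ with probability $q(x)$, independently of its own cost. So, conditioned on the output $x$, the rounds have expected cost at most
$$\frac{5K}{2\pi}=O\Big(\frac{\beta^2}{\sigma(\tau)\sigma(-\tau)}\Big)=O\big(\beta^2(2+e^\tau+e^{-\tau})\big).$$
The output is independent of $C$, so averaging over $C$ with (3) finishes the proof. ∎

**Upper Bounds on the Code Length.** We now state the main result.

**Theorem 4.5.** *Let mix be lin or geo as in Definition 2.2, and fix $\eta>0$. The following codes exist, and their bounds hold on every input.*

1. *A deterministic code, with no bound on its running time, that satisfies*
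$$|\omega|\le\min_{1\le s\le n}\big[\ell_s^*+O(sm\Lambda)\big].$$
2. *A code whose randomized encoder receives any $\boldsymbol w^n$ with $s$ segments and achieves*
$$\mathbb E|\omega|\le\ell(\boldsymbol w^n)+O\big(\Lambda(sm+\beta^2n^{1/2+\eta})\big).$$
*The decoder takes expected time $O(sm\Lambda+n\beta^2(N+\Lambda^2))$. The encoder takes expected time polynomial in $n,m,N,\beta$, and time $O(n(mN+m\Lambda+\Lambda^2))$ for lin.*

*For lin both decoders make at most one evaluation per step. For geo they make $O(n\min\{m,\rho^2B^2\})$ evaluations in total, in expectation for Item 2.*

*Proof.* A distribution $v$ on $J$ elements can be rounded to multiples of $1/K$, for any integer $K\ge nJ$, so that no entry shrinks below $1-1/n$ times its value. Take $\lceil(K-J)v_j\rceil/K$ and add the missing mass to the first entry. For lin we round the weights in this way. For geo we round them towards zero to multiples of $1/(nmB)$, which changes each $\sum_iw_i\log p_i(x)$ by at most $1/n$. In both cases $\ell(\boldsymbol w^n)$ grows by $O(1)$. The segment boundaries and rounded weights form a header of $O(sm\Lambda)$ bits. No row needs to be evaluated twice, so a step never takes more than $m$ evaluations.

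For Item 1 the encoder uses the best $s$ and $\boldsymbol w^n$, and both sides round each row after evaluating it. For lin they use the rule above with $K=nN$. For geo they partition the vectors $(\log p(x))_x$ into cubes of side $1/(\rho n)$ and use one fixed admissible distribution from each occupied cube. Again $\ell(\boldsymbol w^n)$ grows by $O(1)$. The rounded instances form a finite set $\mathcal I$ with $\log\log|\mathcal I|=O(\Lambda)$. Now apply Proposition 3.2 with Lemma 4.1 or 4.2.

Item 2 for geo follows from Theorem 3.6 and Lemma 4.2. Once the cumulative absolute weights of a segment are tabulated, the sampler takes time $O(N+\log m)$ per unit of cost.

For lin we need no table of tapes. Round weights and rows with the least power of two $K\ge n\max\{m,N\}$. A pair in $\{0,\dots,K-1\}^2$ then selects a model and a letter. The set $A_k$ of pairs that produce $x_k$ has density at least $(1-1/n)^2\,\mathrm{lin}(x_k;\boldsymbol w_k,\boldsymbol P_k)$. We send an element of each $A_k$ as at the end of the proof of Theorem 3.6. Since $A_k$ is a union of at most $m$ disjoint rectangles, each bias takes time $O(m)$ to compute. ∎

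Item 1 competes with the same piecewise constant weights as the general bound of [16]. Its penalty is logarithmic in $n$, although the decoder never computes the mixture.

**Table 1.** Evaluations per symbol for redundancy $o(n)$, with $m,N,B,\rho,s$ fixed. The upper bounds hold for all alphabets. The lower bounds are proved for $N=2$, $B\ge2$ and $m,\rho B\ge16$.

| mix | Decoder | Encoder |
|---|---|---|
| lin | $1$ | $\Theta(m)$ |
| geo | $\Theta(\min\{m,\rho^2B^2\})$ | $\Theta(m)$ |

**Lower Bounds on the Number of Evaluations.** Let the alphabet be $\{-1,1\}$. In step $k$, model $i$ favors a letter $F_{k,i}$, regardless of the history. We compare two laws, under both of which $x^n$ is uniform. Under $\mathbb P_0$ the $F_{k,i}$ are independent fair signs, independent of $x^n$. Under $\mathbb P_\delta$ they are independent given $x^n$, and $F_{k,i}=x_k$ with probability $(1+\delta)/2$. Put $y_k=\frac1m\sum_ix_kF_{k,i}$. Then $\mathbb E_\delta y_k=\delta$ and $\mathbb E_\delta y_k^2\le\delta^2+1/m$.

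**Theorem 4.6.** *Let $N=2$, $B\ge2$, $m\ge16$, $\rho B\ge16$ and $n\ge25$. Consider geo with all weights equal to $\rho/m$. Suppose that on every admissible input a code has expected redundancy at most $n/20$, and its decoder makes at most $\kappa n$ evaluations in expectation. Then*
$$\kappa\ge\tfrac1{320}\min\{m,\ \rho^2B^2/16\}.$$

*Proof.* Let $\gamma=\min\{\sqrt m,\rho B/4\}\ge4$ and $\delta=4/\gamma$. Each model gives its favored letter probability $\sigma(\gamma/\rho)$. This is admissible, since $\sigma(-B/4)\ge2^{-B}$ for $B\ge2$. The mixture assigns probability $\sigma(\gamma y_k)$ to $x_k$. By Hoeffding's lemma its expected code length per step is at most
$$\log(e)\,\mathbb E_\delta e^{-\gamma y_k}\le\log(e)\,e^{-\gamma\delta+\gamma^2/(2m)}\le\log(e)\,e^{-7/2}<\tfrac1{20}.$$
So $\mathbb E_\delta|\omega|\le n/10$. By Markov's inequality, with probability at least $1/3$ we have $|\omega|\le n/4$ and at most $4\kappa n$ evaluations.

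Now fix a string $\omega$. Let $E(x^n)$ be the set of arrays $F$ for which the decoder, run on $\omega$, outputs $x^n$ within $4\kappa n$ evaluations. Compare the laws of the answers to these evaluations under $\mathbb P_\delta(\cdot\mid x^n)$ and $\mathbb P_0$. Their likelihood ratio has second moment at most $(1+\delta^2)^{4\kappa n}$ under $\mathbb P_0$, since each new answer contributes a factor $1+\delta^2$. By Cauchy–Schwarz,
$$\mathbb P_\delta(E(x^n)\mid x^n)\le e^{2\kappa n\delta^2}\,\mathbb P_0(E(x^n))^{1/2}.$$
The sets $E(x^n)$ are disjoint, so the last factor has average at most $2^{-n/2}$ over $x^n$. Summing over the fewer than $2^{n/4+1}$ strings of length at most $n/4$ gives
$$\tfrac13\le2^{1-n/4}e^{2\kappa n\delta^2}.$$
For $n\ge25$ this implies $2\kappa\delta^2\ge1/10$, that is, $\kappa\ge\gamma^2/320$. ∎

*Remark 4.7.* For lin, one evaluation per symbol is asymptotically optimal. Let all models give $x_k$ probability $1-1/n$, so that $\ell(\boldsymbol w^n)\le2$. The output of the decoder is determined by $\omega$ and one bit per evaluation. If the redundancy is always at most $r$, counting outputs shows that some input needs at least $n-r-3$ evaluations.

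Finally we show that the encoder cannot make the same saving, however many models the decoder evaluates.

**Theorem 4.8.** *Let $N=2$ and $\kappa\ge1$. Consider lin or geo with all weights equal to $1/m$. Suppose that on every input with model probabilities in $\{1/4,3/4\}$ a code has expected redundancy at most $r$, and its encoder makes at most $\kappa n$ evaluations in expectation. Then*
$$r\ge\Big(\frac1{12\kappa}-\frac2{5m}\Big)n-2\log(n+2).$$

*Proof.* Each model gives its favored letter probability $3/4$. Let $L=|\omega|+2\log(|\omega|+2)$. The values $2^{-L}$ sum to at most 1 over all strings. For fixed $F$, different sequences $x^n$ have different codewords. Hence $\mathbb E_02^{n-L}\le1$.

The view of the encoder consists of $x^n$, its coins and the answers to its evaluations, and it determines $L$. Each new answer adds $1-h(\frac{1+\delta}2)\le\delta^2$ to the relative entropy of the view under $\mathbb P_\delta$ with respect to $\mathbb P_0$. So this relative entropy is at most $\kappa n\delta^2$. The variational inequality for relative entropy [2] gives
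$$\mathbb E_\delta[n-L]\le\kappa n\delta^2+\log\mathbb E_02^{n-L}\le\kappa n\delta^2.$$
It follows that
$$\mathbb E_\delta|\omega|\ge n-\kappa n\delta^2-2\log(n+2).\tag{6}$$
Indeed, this is trivial if $\mathbb E_\delta|\omega|>n$, and otherwise it follows from Jensen's inequality.

In step $k$, lin spends $1-\log(1+y_k/2)$ bits and geo spends $\log(1+3^{-y_k})$ bits. We use $\ln(1+t)\ge t-t^2$ for $|t|\le\frac12$, and $\ln(1+e^{-t})\le\ln2-t/2+t^2/8$. For both mixtures this gives
$$\mathbb E_\delta\,\ell(\boldsymbol w^n)\le n\big(1-0.7\delta+0.4(\delta^2+1/m)\big).$$
Subtract this from (6) and put $\delta=1/(4\kappa)$. The claim follows from $0.7\delta-(\kappa+0.4)\delta^2\ge1/(12\kappa)$. ∎

For fixed $m\ge5$, redundancy $o(n)$ thus requires more than $m/5$ evaluations per symbol in the encoder. In a conventional compressor both sides evaluate the same models, so its decoder inherits this bound. The asymmetry in Theorem 4.5 is therefore necessary.

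## 5 Conclusion

The code length of a linear or geometric mixture can be attained by a decoder whose number of evaluations per symbol does not grow with the number of models. One evaluation suffices for linear mixtures. Geometric mixtures need order $\min\{m,\rho^2B^2\}$ in the range of Table 1. In both cases the encoder must consult a constant fraction of all models.

Our codes are offline, and the constants in Lemma 3.4 are large, so we make no claim about practical speed. Two questions remain open here. The first is whether a polynomial-time encoder can reach the logarithmic redundancy of Theorem 4.5, Item 1. The second is whether a decoder can also avoid updating most of the adaptive context models used by compressors such as PAQ.

## A Proof of Lemma 3.5

As in [9, 24], we treat nearly polarized inputs separately and use random coding [7] for the rest.

Write $z=z(\theta)$, $d=d(\theta)$, $z_j=\mathbb Ez(\theta^{(j)})$ and $d_j=\mathbb Ed(\theta^{(j)})$. By Jensen's inequality it suffices to bound $S=\sum_j\min\{z_j,d_j\}^\alpha$.

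All columns have the same law, so we consider one of them. Its biases $\vartheta_1,\dots,\vartheta_b$ are independent, each uniform in its row. Let $\pi$ be the resulting product law of $U$ on $\mathbb F_2^b$. Let $P(v)$ be the probability that $V=GU$ starts with $v$, given $G$ and the biases. With $v$ ranging over $\mathbb F_2^{j-1}$,
$$z_j=\mathbb E\sum_v2\sqrt{P(v0)P(v1)},\qquad d_j=\mathbb E\sum_v|P(v0)-P(v1)|.$$
Let $\hat\pi(a)=\sum_u\pi(u)(-1)^{a\cdot u}$. Let $\mathcal A_j$ be the set of the $2^{j-1}$ vectors whose last nonzero coordinate is $j$. Fourier inversion gives
$$P(v0)-P(v1)=2^{1-j}\sum_{a\in\mathcal A_j}(-1)^{a_1v_1+\dots+a_{j-1}v_{j-1}}\,\hat\pi(G^{\mathsf T}a).\tag{7}$$
Both $G$ and $G^{\mathsf T}$ map any fixed nonzero vector to a uniform nonzero vector.

**Case 1: $\min\{z,d\}\le1/b$.** For $u\ne u'$, the vectors $Gu$ and $Gu'$ first differ in coordinate $j$ with probability at most $2^{1-j}$. By subadditivity of the square root,
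$$z_j\le2^{1-j}\,\mathbb E\sum_{u\ne u'}\sqrt{\pi(u)\pi(u')}=2^{1-j}\Big(\mathbb E\prod_i\big(1+2\sqrt{\vartheta_i(1-\vartheta_i)}\big)-1\Big)\le2^{1-j}\big((1+z)^b-1\big).$$
The sum runs over ordered pairs. The last step uses the independence of the rows and the AM–GM inequality. In the same way, (7) gives
$$d_j\le\frac{2^{j-1}}{2^b-1}\,\mathbb E\sum_{a\ne0}|\hat\pi(a)|\le2^{j-b}\Big(\mathbb E\prod_i(1+|2\vartheta_i-1|)-1\Big)\le2^{j-b}\big((1+d)^b-1\big).$$
For $t\le1/b$ we have $(1+t)^b-1\le2bt$. Summing the geometric series that belongs to the smaller of $z$ and $d$ yields
$$S\le\frac{(2b)^\alpha}{1-2^{-\alpha}}\,\Phi(\theta),$$
which suffices for large $b$.

**Case 2: $\min\{z,d\}>1/b$.** Now $\Phi(\theta)>b^{-\alpha}$, so it suffices to show $S\le b^{1/2+\alpha}$.

Over the random biases and $U$, the variable $-\log\pi(U)$ is a sum of $b$ independent nonnegative terms. Each exceeds $t$ with probability at most $2^{1-t}$. Let $H$ be the mean of the sum and $g=b^{(1+\alpha)/2}$. By Bernstein's inequality [2], uniformly in $\theta$,
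$$\Pr\big[\,|-\log\pi(U)-H|>g\,\big]\le\zeta:=2e^{-\Omega(b^\alpha)}.$$

Let $j\ge H+2g+1$. At most $2^{H+g}$ vectors $u$ have $\pi(u)\ge2^{-H-g}$. Guess $U$ to be one of them that is consistent with $V_1,\dots,V_{j-1}$. A wrong vector is consistent with probability at most $2^{1-j}$, so the guess fails with probability at most $\zeta+2^{-g}$. The best guess of $V_j$ does at least as well. It errs with probability $\mathbb E\min\{\theta',1-\theta'\}$, where $\theta'$ is the conditional bias of $V_j$. By Jensen's inequality, $z_j\le2\sqrt{\zeta+2^{-g}}$.

Let $j\le H-2g$, and let $\pi'$ be the restriction of $\pi$ to the vectors with $\pi(u)\le2^{g-H}$. The remaining mass contributes at most $\zeta$ to $d_j$. For $\pi'$ we apply (7), Cauchy–Schwarz and Parseval's identity:
$$d_j\le\zeta+\Big(\mathbb E\sum_{a\in\mathcal A_j}\hat\pi'(G^{\mathsf T}a)^2\Big)^{1/2}\le\zeta+\Big(2^j\,\mathbb E\sum_u\pi'(u)^2\Big)^{1/2}\le\zeta+2^{-g/2}.$$

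These two ranges of $j$ contribute $o(1)$ to $S$ as $b\to\infty$. The at most $4g+2$ other indices contribute at most 1 each. So $S\le b^{1/2+\alpha}$ for large $b$. ∎

## B Proof of Lemma 4.3 and Lemma 4.4

We use the classical gambler's ruin formulas. Let a walk start at 0 and step up with odds $e^t$. It reaches $K$ before $-K$ with odds $e^{Kt}$. The expected duration is $K\tanh(Kt/2)/\tanh(t/2)\le K^2$, and it equals $K^2$ for $t=0$.

*Proof of Lemma 4.3.* Let $K=\lceil\gamma\rceil$ and $t=\mathbb E\xi/K\in[-1,1]$. One copy of $\xi$ and one draw give a random sign with mean $t$.

We use a Poisson race as in [3, 8]. Choose a fair sign $y$ and a Poisson variable $J$ with mean 1; the latter takes $O(1)$ expected binary draws. Generate $J$ signs with mean $t$. Return $y$ if all of them equal $y$, and otherwise start again. Given $y$, an attempt succeeds with probability $e^{-(1-yt)/2}\ge1/e$. So the result is $+1$ with odds $e^t$, at expected cost $O(1)$.

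Use these results as the steps of the walk. It reaches $K$ first with probability $\sigma(Kt)=\sigma(\mathbb E\xi)$, after at most $K^2$ steps in expectation. ∎

*Proof of Lemma 4.4.* We follow the idea of Huber [12]. Let $C_j=2(j+1)/(j+2)\in[1,2)$. To obtain a coin with odds $C_jt$, flip the given coin, keep heads, keep tails with probability $1/C_j$, and otherwise repeat. This takes at most two flips in expectation.

Stage $j=0,1,\dots$ starts a walk at $2^j$ that steps down with odds $C_jt$. If it reaches 0, we report success. If it reaches $2^{j+1}$ first, we enter the next stage with probability $(C_j/C_{j+1})^{2^{j+1}}$ and otherwise report failure.

Consider the process that equals $(C_jt)^{\text{position}}$ during stage $j$ and 0 after a failure. It is a martingale with values in $[0,1]$ and initial value $t$. Stage $j$ takes at most $4^j$ steps in expectation. Since $C_j/C_{j+1}=1-(j+2)^{-2}$, the expected total number of steps is at most
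$$1+\sum_{j\ge0}4^{j+1}\exp\big(-2^{j+1}/(j+2)^2\big)=O(1).$$
By optional stopping, the success probability is $t$. ∎
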